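# METRIC REGULARITY VERSUS STRONG METRIC REGULARITY OF PROX-REGULAR SUBDIFFERENTIALS: A THRESHOLD IN HILBERT SPACES AND THE SHARP THRESHOLD FOR FINITE-DIMENSIONAL NONLINEAR PROGRAMS UNDER MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when metric regularity of a subgradient mapping forces local uniqueness of tilted stationary points that need not be minimizers. Let a subdifferentially continuous function on a Hilbert space be prox-regular with constant $r$, and let its subdifferential be metrically regular with modulus $\kappa$. We prove that the subdifferential is strongly metrically regular whenever $r\kappa<2/\sqrt3$. No compactness, definability, or isolatedness of solutions is assumed. The best constant in this statement is not determined, but it is at most $5/3$. We do find the best constant for finite-dimensional nonlinear programs with $\mathcal C^2$ data under the Mangasarian-Fromovitz constraint qualification. If the Lagrangian Hessians at all multipliers are bounded below by $-r$, then metric regularity of the stationarity mapping implies its strong metric regularity whenever $r\kappa<3$, and $3$ cannot be increased.

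## 1 Introduction

*Strong metric regularity* of a subdifferential $\partial f$ means that the stationary points of the tilted functions $f-\langle v,\cdot\rangle$ are locally unique and depend on $v$ in a Lipschitzian way. At local minimizers it is closely tied to *tilt stability* in the sense of Poliquin and Rockafellar [17].

Mordukhovich and Nghia [15] made this connection quantitative in infinite dimensions. Their results are governed by the product $r\kappa$, where $-r$ is a lower bound for the curvature of $f$ and $\kappa$ is the modulus of regularity. By [15, Theorem 3.2], strong metric regularity with $r\kappa<1$ forces uniform second-order growth. In this range plain *metric regularity* already suffices for prox-regular functions; see [5, Section 3]. The reason is that $\partial f+rI$ is then both metrically regular and locally monotone, so Kenderov's principle [10] applies.

Growth is lost at $r\kappa=1$, as noted in [15, Remark 3.4(i)]. Indeed, the saddle $\frac12(\|x_1\|^2-\|x_2\|^2)$ has $r=\kappa=1$. However, such examples keep *uniqueness* of stationary points. This suggests the following question.

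*How far beyond $1$ can the product $r\kappa$ go before metric regularity of $\partial f$ stops implying strong metric regularity?*

Metric regularity and its exact bound are computed by the combined second-order subdifferential of [15]. Hence any answer beyond $1$ gives a second-order test for strong metric regularity that applies at saddle points. We obtain two answers.

- For prox-regular and subdifferentially continuous functions on *Hilbert spaces*, the implication holds whenever $r\kappa<2/\sqrt3$ (Theorem 3.4). A planar example shows that it fails at $r\kappa=5/3$. We do not close the gap between these two numbers.
- For *nonlinear programs* (NLP) in $\mathbb R^n$ with $\mathcal C^2$ data under the Mangasarian-Fromovitz constraint qualification (MFCQ), it holds whenever $r\kappa<3$, where $-r$ bounds the Lagrangian Hessians from below. The constant $3$ is *sharp* (Theorem 5.1 and Example 5.2).

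Let us compare this with earlier work. The two regularity properties are equivalent for smooth variational inequalities over convex polyhedra by Dontchev and Rockafellar [3]; see [16] for recent extensions to conic problems. They differ for piecewise quadratic functions, as shown in Klatte and Kummer [11, Example BE.4]. Drusvyatskiy, Mordukhovich, and Nghia [5] conjectured that they agree at local minimizers of prox-regular and subdifferentially continuous functions. Ouyang and Milzarek [16] proved this for definable functions on $\mathbb R^n$. In that setting they also characterized the equivalence at arbitrary points by the Euler characteristic of the set of negative curvature directions.

Quantitative injectivity theorems are known for mappings of $\mathbb R^n$ that need not be gradients; see Maleva [12] and Kauranen, Luisto, and Tengvall [9]. By [9], a Lipschitz and metrically regular mapping with *discrete fibers* is locally injective if the product of its two constants is below $2$. Discreteness holds for directionally differentiable mappings by Fusek [6]. Through Lemma 3.1 below, this corresponds to $r\kappa<5/4$. That range is larger than the one in Theorem 3.4, but it needs both finite dimensionality and discreteness. It has no counterpart for general mappings of Hilbert spaces, since the backward shift on $\ell^2$ has both constants equal to $1$ and is not injective. For NLP in $\mathbb R^n$ we raise $5/4$ to the optimal value $3$.

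Section 2 collects the required background. Section 3 treats Hilbert spaces by comparing the critical values of two solutions. Section 4 uses Morse theory to treat functions whose second subderivative is a maximum of quadratic forms on a polyhedral cone. Section 5 applies both results to NLP, and Section 6 contains a technical lemma. Throughout, $X$ is a real Hilbert space identified with its dual, $\mathbb B$ is its closed unit ball, and $\delta(\cdot;\Omega)$ is the indicator function of $\Omega$.

## 2 Basic Definitions and Preliminaries

We follow [4, 14, 19]. A mapping $F\colon X\rightrightarrows X$ is *metrically regular* around $(\bar x,\bar v)\in\operatorname{gph}F$ with modulus $\kappa>0$ if
$$\operatorname{dist}\big(x;F^{-1}(w)\big)\le\kappa\operatorname{dist}\big(w;F(x)\big)\quad\text{for all }(x,w)\text{ near }(\bar x,\bar v).\tag{2.1}$$
Up to an arbitrarily small change of $\kappa$, this means the following: for all $(x,v)\in\operatorname{gph}F$ near $(\bar x,\bar v)$ and all $w$ near $\bar v$, there is $x'\in F^{-1}(w)$ with $\|x'-x\|\le\kappa\|w-v\|$.

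If in addition $F^{-1}$ has a single-valued localization around $(\bar v,\bar x)$, then $F$ is *strongly metrically regular* with modulus $\kappa$.

Suppose that $\operatorname{gph}F$ is locally closed. Then the infimum of the moduli in (2.1) equals
$$\inf_{\eta>0}\sup\Big\{\|u\|\ \Big|\ u^*\in\widehat D^*F(x,v)(u),\ \|u^*\|\le1,\ (x,v)\in\operatorname{gph}F,\ \|(x,v)-(\bar x,\bar v)\|\le\eta\Big\},\tag{2.2}$$
and $F$ is metrically regular exactly when this number is finite; see [14, Theorem 4.7] applied to $F^{-1}$. Here $u^*\in\widehat D^*F(x,v)(u)$ means that $(u^*,-u)$ is a Fréchet normal to $\operatorname{gph}F$ at $(x,v)$. By the Lyusternik-Graves theorem [4], (2.1) also implies metric regularity of $F+tI$ around $(\bar x,\bar v+t\bar x)$ whenever $|t|<\kappa^{-1}$.

Let $f\colon X\to(-\infty,\infty]$ be lower semicontinuous (l.s.c.), with limiting subdifferential $\partial f$. Its *combined second-order subdifferential* [15] is $\breve\partial^2f:=\widehat D^*\partial f$.

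The function $f$ is *subdifferentially continuous* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if $f(u)\to f(\bar x)$ as $(u,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$. Such a function is *prox-regular with constant* $r>0$ at $\bar x$ for $\bar v$ if there is $\varepsilon>0$ with
$$f(x)\ge f(u)+\langle v,x-u\rangle-\frac r2\|x-u\|^2\quad\text{for all }x,u\in\bar x+\varepsilon\mathbb B,\ v\in\partial f(u)\cap(\bar v+\varepsilon\mathbb B).\tag{2.3}$$

The following inequality goes back to Wells [20].

**Lemma 2.1 (two-point inequality).** *Let $\phi\colon X\to\mathbb R$ have an $L$-Lipschitz gradient $T$. Then for all $x,y\in X$ we have*
$$\phi(y)-\phi(x)\le\frac12\langle T(x)+T(y),y-x\rangle+\frac L4\|y-x\|^2-\frac1{4L}\|T(y)-T(x)\|^2.\tag{2.4}$$

**Proof.** The function $\psi:=\phi+\frac L2\|\cdot\|^2$ is convex with a $2L$-Lipschitz gradient. It therefore satisfies the classical estimate
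$$\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\frac1{4L}\|\nabla\psi(x)-\nabla\psi(y)\|^2.$$
Expanding the squares gives (2.4). △

## 3 Strong Metric Regularity of Subgradient Mappings in Hilbert Spaces

We first reduce the problem to a smooth one without any loss in the constants. Consider the following property of a function $\phi\colon X\to\mathbb R$.

**(A)** The gradient $T:=\nabla\phi$ is $L$-Lipschitz on $X$ with $L>1$, and $T(0)=0$. There is $\eta>0$ such that for any $z,w\in\eta\mathbb B$ some $y\in X$ satisfies
$$T(y)=w\quad\text{and}\quad\|y-z\|\le\|w-T(z)\|.\tag{3.1}$$

**Lemma 3.1 (smooth model).** *Let an l.s.c. function $f$ be subdifferentially continuous and prox-regular with constant $r>1$ at $0$ for $0$. Let $\partial f$ be metrically regular around $(0,0)$ with modulus $\kappa<1$. Define $L>1$ by $L+L^{-1}=2r$, and put*
$$\gamma:=L^{-1},\qquad J(x,v):=(x+\gamma v,\ v+\gamma x).$$
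*Then there is $\phi$ satisfying* (A) *with this $L$ such that $\operatorname{gph}T$ and $J(\operatorname{gph}\partial f)$ coincide near the origin. If $T$ is injective near $0$, then $\partial f$ is strongly metrically regular around $(0,0)$.*

**Proof.** By Lemma 6.1, we may suppose that $f+\frac r2\|\cdot\|^2$ is convex on $X$, without changing $\operatorname{gph}\partial f$ near the origin. Since $\gamma r=(1+\gamma^2)/2<1$, each $z\in X$ is uniquely written as $z=x+\gamma v$ with $v\in\partial f(x)$. Moreover, the Moreau envelope
$$e_\gamma f(z):=\min_u\Big\{f(u)+\frac1{2\gamma}\|u-z\|^2\Big\}$$
is differentiable with $\nabla e_\gamma f(z)=v$.

Set $\phi:=(1-\gamma^2)e_\gamma f+\frac\gamma2\|\cdot\|^2$. Then $T(x+\gamma v)=v+\gamma x$, so $\operatorname{gph}T=J(\operatorname{gph}\partial f)$. If $(\xi,\zeta)$ is the difference of two points of $\operatorname{gph}\partial f$, then
$$\|\xi+\gamma\zeta\|^2-\gamma^2\|\zeta+\gamma\xi\|^2=2\gamma(1-\gamma^2)\big(r\|\xi\|^2+\langle\xi,\zeta\rangle\big)\ge0.$$
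Thus $T$ is $L$-Lipschitz.

Next take $p^*\in\widehat D^*T(z)(p)$ with $z$ near $0$. Since $J$ is a linear isomorphism, the vectors $u^*:=p^*-\gamma p$ and $u:=p-\gamma p^*$ satisfy $u^*\in\breve\partial^2f(x,v)(u)$ at the corresponding point. Fix $\kappa'\in(\kappa,1)$. By (2.2) we have $\|u\|\le\kappa'\|u^*\|$, and therefore
$$(1-\gamma^2)\big(\|p^*\|^2-\|p\|^2\big)=\|u^*\|^2-\|u\|^2\ge(1-\kappa'^2)\|u^*\|^2.$$
Also $(1-\gamma^2)\|p\|=\|u+\gamma u^*\|\le2\|u^*\|$. Hence $\|p^*\|^2\ge(1+c)\|p\|^2$ for some constant $c>0$. By (2.2) again, $T$ is metrically regular around $(0,0)$ with a modulus below $1$. This gives (3.1).

Finally, let $T$ be injective near $0$. Then (3.1) yields $\|z-z'\|\le\|T(z)-T(z')\|$ for all $z,z'$ near $0$. For two points $(x,v),(x',v)\in\operatorname{gph}\partial f$ near the origin, this reads $\|x-x'\|\le\gamma\|x-x'\|$. Thus $x=x'$. △

Under (A), call $(a,b)$ a *twin pair* if $a\ne b$ and $T(a)=T(b)$. Both points are then critical for the same tilted function, and the difference of their critical values is
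$$\ell(a,b):=\phi(b)-\phi(a)-\langle T(a),b-a\rangle.$$
We clearly have
$$\ell(b,a)=-\ell(a,b)\quad\text{and}\quad|\ell(a,b)|\le\frac L2\|a-b\|^2.\tag{3.2}$$
The next lemma holds for every $L>1$. It shows that twins can be driven apart at a linear rate.

**Lemma 3.2 (separation of twins).** *Assume* (A), *and suppose that every neighborhood of $0$ contains a twin pair. Then there is $c>0$ such that, for all small $\varepsilon>0$, the ball $3\varepsilon\mathbb B$ contains a twin pair with $\ell(a,b)\ge c^2\varepsilon^2$.*

**Proof.** Let $3L\varepsilon\le\eta$. Take a twin pair $(a_0,b_0)$ in $\varepsilon\mathbb B$, ordered so that $\ell(a_0,b_0)\ge0$. We construct twin pairs $(a_j,b_j)$ inductively and write
$$d_j:=\|b_j-a_j\|,\qquad\ell_j:=\ell(a_j,b_j),\qquad S_j:=\sum_{i<j}d_i.$$

As long as $S_j<\varepsilon$, put $w:=T(a_j)-(b_j-a_j)/(2L)$. By (3.1), choose $a_{j+1},b_{j+1}\in T^{-1}(w)$ within distance $d_j/(2L)$ of $a_j$ and $b_j$, respectively. The construction gives
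$$\max\{\|a_j\|,\|b_j\|\}\le\varepsilon+S_j/2\quad\text{and}\quad d_j\le2\varepsilon+S_j.\tag{3.3}$$
Hence $a_j,b_j,w\in\eta\mathbb B$ while $S_j<\varepsilon$, so (3.1) is indeed applicable.

The new points are critical for $\phi_w:=\phi-\langle w,\cdot\rangle$. Thus the values of $\phi_w$ at $a_{j+1}$ and $b_{j+1}$ differ from those at $a_j$ and $b_j$ by at most $d_j^2/(8L)$ each. Since $\phi_w(b_j)-\phi_w(a_j)=\ell_j+d_j^2/(2L)$, we obtain
$$\ell_{j+1}\ge\ell_j+\frac{d_j^2}{4L}>0.$$
In particular, $a_{j+1}\ne b_{j+1}$. Using $\ell_j\le Ld_j^2/2$ from (3.2), we get
$$\sqrt{\ell_{j+1}}\ge\sqrt{\ell_j}+c\,d_j\quad\text{with}\quad c:=\sqrt{\tfrac L2+\tfrac1{4L}}-\sqrt{\tfrac L2}.$$

We have $d_j^2\ge2\ell_1/L>0$ for $j\ge1$, so there is a first index $j$ with $S_j\ge\varepsilon$. By (3.3), this index satisfies $S_j\le4\varepsilon$ and $a_j,b_j\in3\varepsilon\mathbb B$. Finally, $\sqrt{\ell_j}\ge cS_j\ge c\varepsilon$. △

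The second ingredient is an estimate at the midpoint of a twin pair. Lifting a ray from a midpoint is in the spirit of injectivity arguments for local quasi-isometries; cf. Gevirtz [7]. Here we combine it with (2.4).

**Lemma 3.3 (midpoint estimate).** *Assume* (A). *Then every twin pair $(a,b)$ sufficiently close to $0$ satisfies*
$$\Big\|T\Big(\frac{a+b}2\Big)-T(a)\Big\|^2\le(L^2-2)\Big\|\frac{b-a}2\Big\|^2.\tag{3.4}$$

**Proof.** Put $m:=(a+b)/2$, $e:=(b-a)/2$, $v:=T(a)$, and $\ell:=\ell(a,b)$. For any $y\in X$ write $w:=T(y)-v$. Apply (2.4) to $\phi-\langle v,\cdot\rangle$ at the pairs $(a,y)$ and $(y,b)$, and add the results. This gives
$$\ell\le\langle w,e\rangle+\frac L2\big(\|y-m\|^2+\|e\|^2\big)-\frac1{2L}\|w\|^2.$$
Interchanging $a$ and $b$ changes the signs of $\ell$ and $e$. After completing the squares, the two inequalities become
$$\|T(y)-v\pm Le\|^2\le2L^2\|e\|^2\pm2L\ell+L^2\|y-m\|^2\quad\text{for all }y\in X.\tag{3.5}$$

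Let $p_\pm:=T(m)-v\pm Le$. If $a$ and $b$ are close to $0$, then (3.1) provides points $y_\pm$ with
$$T(y_\pm)=T(m)+\frac{p_\pm}{L^2-1}\quad\text{and}\quad\|y_\pm-m\|\le\frac{\|p_\pm\|}{L^2-1}.$$
Then $T(y_\pm)-v\pm Le=L^2p_\pm/(L^2-1)$, and (3.5) yields
$$\frac{L^2}{L^2-1}\|p_\pm\|^2\le2L^2\|e\|^2\pm2L\ell.$$
Adding these two inequalities eliminates $\ell$. By the parallelogram law we get
$$\|T(m)-v\|^2+L^2\|e\|^2\le2(L^2-1)\|e\|^2,$$
which is (3.4). △

We are now ready for the first main result.

**Theorem 3.4 (metric regularity implies strong metric regularity for $r\kappa<2/\sqrt3$).** *Let $X$ be a Hilbert space. Let an l.s.c. function $f\colon X\to(-\infty,\infty]$ be subdifferentially continuous and prox-regular with constant $r$ at $\bar x$ for $\bar v\in\partial f(\bar x)$. Suppose that $\partial f$ is metrically regular around $(\bar x,\bar v)$ with modulus $\kappa$ and that*
$$r\kappa<\frac2{\sqrt3}.$$
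*Then $\partial f$ is strongly metrically regular around $(\bar x,\bar v)$ with modulus $\kappa$.*

**Proof.** After a translation and a tilt, we have $\bar x=\bar v=0$. Multiplying $f$ by a positive number does not change $r\kappa$, and $r$ can always be enlarged. We may therefore assume that $\kappa<1<r<2/\sqrt3$. The constant in Lemma 3.1 then satisfies $L<\sqrt3$, and it suffices to show that $T$ is injective near $0$.

Suppose that this fails, and define
$$\rho:=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{\ell(a,b)}{\|a-b\|^2}\ \Big|\ (a,b)\text{ is a twin pair in }\varepsilon\mathbb B\Big\}.$$
By Lemma 3.2 and (3.2), we have $c^2/36\le\rho\le L/2$. Choose twin pairs $(a_k,b_k)\to(0,0)$ whose quotients tend to $\rho$. Put $m_k:=(a_k+b_k)/2$ and $d_k:=\|a_k-b_k\|$.

Let $\theta:=\sqrt{\max\{L^2-2,0\}}<1$. For large $k$, Lemma 3.3 and (3.1) give points $z_k\to0$ with
$$T(z_k)=T(a_k)\quad\text{and}\quad\|z_k-m_k\|\le\theta d_k/2.$$
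In particular, $z_k$ differs from $a_k$ and $b_k$, so $(a_k,z_k)$ and $(z_k,b_k)$ are twin pairs. The definition of $\rho$ and the parallelogram law now give
$$\begin{aligned}\ell(a_k,b_k)&=\ell(a_k,z_k)+\ell(z_k,b_k)\\&\le\big(\rho+o(1)\big)\big(\|a_k-z_k\|^2+\|z_k-b_k\|^2\big)\le\big(\rho+o(1)\big)\frac{1+\theta^2}2\,d_k^2.\end{aligned}$$
Dividing by $d_k^2$ and passing to the limit yields $\rho\le\rho(1+\theta^2)/2$. This contradicts $0<\rho<\infty$. △

**Corollary 3.5 (second-order test and tilt stability).** *Let an l.s.c. function $f$ on a Hilbert space be subdifferentially continuous and prox-regular with constant $r$ at $\bar x$ for $\bar v$. Let $\mu>\sqrt3\,r/2$. Then the following assertions are equivalent:*

(i) *For every $\kappa>\mu^{-1}$, the mapping $\partial f$ is strongly metrically regular around $(\bar x,\bar v)$ with modulus $\kappa$.*

(ii) *For every $\kappa>\mu^{-1}$, we have $\|u\|\le\kappa\|u^*\|$ whenever $u^*\in\breve\partial^2f(x,v)(u)$ and $(x,v)\in\operatorname{gph}\partial f$ is sufficiently close to $(\bar x,\bar v)$.*

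*If these assertions hold with $\bar v=0$ and $\bar x$ is a local minimizer of $f$, then this minimizer is tilt-stable.*

**Proof.** The equivalence follows from (2.2) and Theorem 3.4. The last statement then follows from [15, Theorem 4.2]. △

In contrast to the positive-definiteness condition of [15, Theorem 4.3], condition (ii) places no sign restriction on $\langle u^*,u\rangle$. It therefore covers saddle points, including those with infinitely many directions of descent.

## 4 Max-Quadratic Second Subderivatives in Finite Dimensions

A much larger range is available when the second subderivative is a maximum of finitely many quadratic forms. The key fact is that one of these forms is a *global* minorant and agrees with the maximum on an open set.

We start with a homogeneous statement. Its proof studies the cone of negative directions, as do Ouyang and Milzarek [16]. For related uses of Morse theory and of inertia indices, see Guerra and Tione [8] and Agrachev and Lerario [1]. Homology has rational coefficients, and the reduced homology of the empty set is one-dimensional and lies in degree $-1$. We use two known facts.

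**(F1)** If $T\colon\mathbb R^n\to\mathbb R^n$ is continuous, open, and semialgebraic, then its Jacobian determinant does not change sign on the set where it exists. See [2], or [16, Theorem 2.3].

**(F2)** Let $\psi\colon\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient with $\|\nabla\psi(z)\|\to\infty$ as $\|z\|\to\infty$. Suppose that $\psi$ is $\mathcal C^2$ with nonsingular Hessian near each critical point, and that all critical values lie in $(-C,C)$. Then the *Morse relation*
$$\sum_{\nabla\psi(z)=0}s^{\operatorname{ind}(z)}=\sum_j s^j\dim H_j\big(\{\psi\le C\},\{\psi\le-C\}\big)+(1+s)R(s)$$
holds for a polynomial $R$ with nonnegative coefficients, where $\operatorname{ind}$ is the Morse index. See [13, Chapter 8].

**Proposition 4.1 (injectivity from a spectral gap of ratio greater than two).** *Let $h\colon\mathbb R^n\to\mathbb R$ be convex, semialgebraic, and positively homogeneous of degree two, with a Lipschitz gradient. Let $B$ be a positive-semidefinite symmetric matrix such that $2h(z)\ge\langle Bz,z\rangle$ on $\mathbb R^n$, with equality on a nonempty open set. Let $0<2\alpha<\beta$, and suppose that $\nabla h-\tau I$ is metrically regular around each point of its graph for every $\tau\in(\alpha,\beta)$. Then $\nabla h-tI$ is injective for every $t\in(\alpha,\beta)$.*

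**Proof.** We proceed in four steps.

*Step 1: the negative cones.* Wherever $\nabla h$ is differentiable, metric regularity makes $\nabla^2h(z)-\tau I$ surjective for all $\tau\in(\alpha,\beta)$. Thus the symmetric matrix $\nabla^2h(z)$ has no eigenvalue in $(\alpha,\beta)$. Homogeneity gives $\nabla^2h(z)z=\nabla h(z)$. Hence, for $\tau\in(\alpha,\beta)$,
$$\|\nabla h(z)-\tau z\|\ge\min\{\tau-\alpha,\beta-\tau\}\,\|z\|.\tag{4.1}$$
This holds almost everywhere, and so everywhere by continuity.

A critical point of $2h$ on the unit sphere satisfies $\nabla h(z)=2h(z)z$. By (4.1), there are no critical values in $(\alpha,\beta)$. Define the open cones
$$N_\tau:=\{z\mid 2h(z)<\tau\|z\|^2\}.$$
The deformation lemma on the sphere shows that the inclusion $N_\tau\subset N_{\tau'}$ is a homotopy equivalence whenever $\alpha<\tau\le\tau'<\beta$. Therefore the numbers $b_j:=\dim\widetilde H_{j-1}(N_\tau)$ do not depend on $\tau\in(\alpha,\beta)$.

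*Step 2: counting solutions.* Fix $t\in(\alpha,\beta)$, and put $\psi:=h-\frac t2\|\cdot\|^2$ and $T:=\nabla\psi$. The function $h$ is $\mathcal C^2$ outside a closed semialgebraic set $Z$ of dimension less than $n$. Call $v$ *generic* if it lies outside the closure of $T(Z)$. Generic vectors form an open dense set.

For generic $v$, every point of $T^{-1}(v)$ is a nondegenerate critical point of $\psi-\langle v,\cdot\rangle$. The mapping $T$ is open, so by (F1) the Morse indices of these points all have the same parity.

Take a smooth function $\chi$ equal to $1$ on $\mathbb B$ and to $0$ outside $2\mathbb B$. Set $\widetilde\psi:=\psi-\chi\,\langle v,\cdot\rangle$. By (4.1), for small $v$ the critical points of $\widetilde\psi$ lie in $\frac12\mathbb B$ and form exactly the set $T^{-1}(v)$.

For large $C$, the sublevel sets of $\widetilde\psi$ and $\psi$ at the levels $\pm C$ agree. The set $\{\psi\le C\}$ is star-shaped, and $\{\psi\le-C\}$ is a deformation retract of $N_t$ along rays. Thus the homology dimensions in (F2) are the numbers $b_j$. A nonzero $R$ would produce two consecutive indices, contrary to the parity statement. We conclude that
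$$T^{-1}(v)\text{ has exactly }b_j\text{ points of index }j\text{ for every small generic }v.\tag{4.2}$$

By homogeneity, $2h=\langle B\cdot,\cdot\rangle$ on a nonempty open cone. Hence $B$ has no eigenvalue in $(\alpha,\beta)$. Let $E$ be the span of its eigenvectors with eigenvalues at most $\alpha$, and let $k:=\dim E$. On this cone $T=B-tI$ is invertible, so the image of the cone contains small generic vectors. Now (4.2) gives
$$b_k\ge1.\tag{4.3}$$

*Step 3: a set with convex fibers.* Let $\Pi$ be the orthogonal projection onto $E$. Then
$$2h(z)\ge\langle Bz,z\rangle\ge\beta\|z-\Pi z\|^2\quad\text{for all }z.\tag{4.4}$$
If $k=0$, this shows that $N_t=\emptyset$, so $\sum_jb_j=1$.

Let $k\ge1$. Since $\beta>2\alpha$, we can choose $\tau\in(\alpha,\beta/2)$. Put
$$\tau':=\frac{\tau\beta}{\beta-\tau}\in(\tau,\beta)\quad\text{and}\quad M:=\{z\mid 2h(z)<\tau'\|\Pi z\|^2\}.$$
For $z\in N_\tau$, estimate (4.4) gives $\|\Pi z\|^2>(1-\tau/\beta)\|z\|^2$. Hence $2h(z)<\tau\|z\|^2<\tau'\|\Pi z\|^2$. This proves the first of the inclusions
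$$N_\tau\subset M\subset N_{\tau'},$$
and the second is obvious. By Step 1, the reduced homology of $N_\tau$ injects into that of $M$.

The set $M$ is open, and its fibers under $\Pi$ are convex because $h$ is convex. A partition of unity gives a continuous section of $\Pi\colon M\to\Pi(M)$, and $M$ deforms onto this section along segments. The set $\Pi(M)$ is an open cone in $E\setminus\{0\}$. Thus $M$ is homotopy equivalent to an open subset $U$ of the sphere $S^{k-1}$.

By (4.3), we have $\widetilde H_{k-1}(U)\ne0$. No proper open subset of $S^{k-1}$ has this property, so $U=S^{k-1}$. Consequently $\sum_jb_j=1$ in this case as well.

*Step 4: conclusion.* By (4.2), every small generic vector has exactly one preimage under $T$. Suppose that $T(z)=T(z')$ with $z\ne z'$. By homogeneity we may take both points small. Since $T$ is open, all vectors near $T(z)$ have at least two preimages. Some of these vectors are generic, a contradiction. △

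We now transfer this result to nonhomogeneous functions, which need not be definable. We refer to [19, Chapter 13] for the second subderivative $d^2f$ and twice epi-differentiability.

**Theorem 4.2 (threshold $3$ for max-quadratic second subderivatives).** *Let an l.s.c. function $f\colon\mathbb R^n\to(-\infty,\infty]$ be prox-regular (with any constant), subdifferentially continuous, and twice epi-differentiable at $\bar x$ for $\bar v$. Suppose that*
$$d^2f(\bar x|\bar v)(w)=\max_{1\le i\le p}\langle A_iw,w\rangle+\delta(w;K),\tag{4.5}$$
*where $K$ is a polyhedral convex cone and the symmetric matrices $A_i$ satisfy $\langle A_iw,w\rangle\ge-r\|w\|^2$ on $K-K$. If $\partial f$ is metrically regular around $(\bar x,\bar v)$ with modulus $\kappa$ and $r\kappa<3$, then it is strongly metrically regular there with modulus $\kappa$.*

**Proof.** By translating, tilting, rescaling, and enlarging $r$, we may assume that $\bar x=\bar v=0$, $\kappa<1$, and $1<r\kappa<3$. Put $q:=\frac12d^2f(0|0)$. By [19, Theorem 13.40], the sets $\varepsilon^{-1}\operatorname{gph}\partial f$ converge to $\operatorname{gph}\partial q$ as $\varepsilon\downarrow0$. Rescaling (2.1) and passing to the limit shows that
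$$\text{for all }(x,v)\in\operatorname{gph}\partial q\text{ and }w\in\mathbb R^n\text{ there is }x'\in(\partial q)^{-1}(w)\text{ with }\|x'-x\|\le\kappa\|w-v\|.\tag{4.6}$$

We first show that $(\partial q)^{-1}$ is single-valued. The function $h_0:=q+\frac r2\|\cdot\|^2$ is convex. By (4.6) and the Lyusternik-Graves theorem, $\partial h_0-\tau I$ is metrically regular around each point of its graph for all $\tau$ in
$$(\alpha_0,\beta_0):=(r-\kappa^{-1},\ r+\kappa^{-1}).$$
The condition $1<r\kappa<3$ says precisely that $0<2\alpha_0<\beta_0$.

For $\sigma>0$, the Moreau envelope $h:=e_\sigma h_0$ is convex, semialgebraic, and homogeneous of degree two, with a Lipschitz gradient. Write $\widehat\tau:=\tau/(1+\sigma\tau)$. The graph of $\nabla h-\widehat\tau I$ is the image of the graph of $\partial h_0-\tau I$ under the isomorphism
$$(x,w)\mapsto\Big((1+\sigma\tau)x+\sigma w,\ \frac w{1+\sigma\tau}\Big).$$
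This transformation preserves both metric regularity and single-valuedness of the inverse. Fix $\sigma$ so small that $\alpha:=\widehat{\alpha_0}$ and $\beta:=\widehat{\beta_0}$ still satisfy $2\alpha<\beta$.

To construct $B$, note that $K$ has nonempty interior in $S:=K-K$. It is covered by the finitely many closed sets on which a given index attains the maximum in (4.5). Hence some index $i$ attains the maximum on a nonempty set $O\subset K$ that is open in $S$. Define
$$g(x):=\tfrac12\langle(A_i+rI)x,x\rangle+\delta(x;S).$$
Then $h_0\ge g$, with equality on $O$. The envelope $e_\sigma g$ is a positive-semidefinite quadratic form $\frac12\langle B\cdot,\cdot\rangle$, and the proximal mapping $P$ of $g$ is linear and maps onto $S$. We have $h\ge e_\sigma g$, with equality on the nonempty open set $P^{-1}(O)$.

Proposition 4.1 with $t=\widehat r$ now shows that $(\partial q)^{-1}$ is single-valued. By (4.6), it is $\kappa$-Lipschitz.

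Suppose that $\partial f$ is not strongly metrically regular. Apply Lemma 3.1 with any prox-regularity constant greater than $1$, and then apply Lemma 3.2. By (3.2), we get twin pairs in $3\varepsilon\mathbb B$ whose points are at least $c\varepsilon\sqrt{2/L}$ apart. Divide the corresponding points of $\operatorname{gph}T$ by $\varepsilon$ and pass to a convergent subsequence. This gives distinct points $(x,v),(x',v')\in\operatorname{gph}\partial q$ with $v+\gamma x=v'+\gamma x'$. But then
$$\|x-x'\|\le\kappa\|v-v'\|=\kappa\gamma\|x-x'\|.$$
Since $\kappa\gamma<1$, we get $x=x'$ and $v=v'$, a contradiction. △

The next example limits the constants in both theorems. It has the same branching pattern as [11, Example BE.4], and we compute its moduli exactly.

**Example 4.3 (regular polygons).** For $m\in\{3,4\}$, let $e_j:=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$, $c:=\cos\frac\pi m$, and $s:=\sin\frac\pi m$. For $t\in(c^2,1)$, define on $\mathbb R^2$
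$$f_t(x):=\frac12\Big(\max_j\langle e_j,x\rangle\Big)^2-\frac t2\|x\|^2.$$
This function is continuous and prox-regular with constant $r=t$. The graph of $\partial f_t$ consists of $2m$ two-dimensional cones of the following two kinds.

- On the sector of half-angle $\pi/m$ around $e_j$, use positively oriented orthonormal coordinates with first axis $e_j$. There $v=((1-t)x_1,-tx_2)$.
- On the ray bisecting $e_j$ and $e_{j+1}$, use such coordinates with this ray as the first axis. There $x=(x_1,0)$ and $v=x_1(c^2-t,\theta cs)$ with $-1\le\theta\le1$.

Move $x$ counterclockwise along the unit circle, and let $\theta$ increase from $-1$ to $1$ at each bisecting ray. Then $v$ turns strictly clockwise. Between $x=e_j$ and the value $\theta=0$ on the next ray, it turns by $\pi-\pi/m$. By symmetry, the total angle is $2\pi(m-1)$. Thus $(x,v)\mapsto v$ is an $(m-1)$-sheeted covering of $\mathbb R^2\setminus\{0\}$, and $\partial f_t$ is *not* strongly metrically regular around $(0,0)$.

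On each cone, $x$ is a linear function of $v$ with norm at most
$$\kappa_t:=\max\Big\{\frac1{1-t},\ \frac1t,\ \frac1{t-c^2}\Big\}.$$
Let $v\in\partial f_t(x)$ and $w\in\mathbb R^2$. Lifting the segment $[v,w]$ gives $x'$ with $w\in\partial f_t(x')$ and $\|x'-x\|\le\kappa_t\|w-v\|$. If the segment meets the origin, the same estimate follows from $\|x\|\le\kappa_t\|v\|$ and $\|x'\|\le\kappa_t\|w\|$. Hence $\partial f_t$ is globally metrically regular with modulus $\kappa_t$.

For $t=(1+c^2)/2$ we obtain
$$r\kappa_t=\frac{1+c^2}{1-c^2}=\begin{cases}5/3&\text{if }m=3,\\ 3&\text{if }m=4.\end{cases}$$
The triangle shows that the constant in Theorem 3.4 cannot exceed $5/3$. For the square, $f_t$ is a maximum of two quadratic forms, so Theorem 4.2 fails at $r\kappa=3$.

## 5 Applications to Nonlinear Programming

Consider the problem
$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ \varphi(x)\in\Theta:=\mathbb R^m_-\times\{0_l\},\tag{5.1}$$
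where $\varphi_0$ and $\varphi=(\varphi_1,\dots,\varphi_{m+l})$ are $\mathcal C^2$ around a feasible point $\bar x\in X$. Let $\Omega$ be the feasible set. Define the Lagrangian and the *stationarity mapping* by
$$\mathcal L(x,\lambda):=\varphi_0(x)+\langle\lambda,\varphi(x)\rangle,\qquad\Psi(x):=\big\{\nabla_x\mathcal L(x,\lambda)\ \big|\ \lambda\in N(\varphi(x);\Theta)\big\}.$$
Thus $\Psi^{-1}(v)$ is the set of stationary points of (5.1) after its cost is tilted by $v$.

Suppose that $0\in\Psi(\bar x)$. Denote by $\Lambda$ the set of Lagrange multipliers at $\bar x$. The *critical cone* $K$ consists of the directions that satisfy the linearized active constraints and are orthogonal to $\nabla\varphi_0(\bar x)$.

For local minimizers, strong metric regularity of $\Psi$ under MFCQ is equivalent to tilt stability by [15, Theorem 5.4]. The next theorem concerns arbitrary stationary points and allows nonunique multipliers.

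**Theorem 5.1 (strong metric regularity of stationary points under MFCQ).** *Let MFCQ hold at a stationary point $\bar x$ of* (5.1), *and let $\Psi$ be metrically regular around $(\bar x,0)$ with modulus $\kappa$. Given $r>0$, consider the estimate*
$$\langle\nabla^2_{xx}\mathcal L(\bar x,\lambda)w,w\rangle\ge-r\|w\|^2\quad\text{for all }\lambda\in\Lambda.\tag{5.2}$$
*Then $\Psi$ is strongly metrically regular around $(\bar x,0)$ with modulus $\kappa$ in each of the following cases:*

(i) *$X=\mathbb R^n$, estimate* (5.2) *holds for all $w\in K-K$, and $r\kappa<3$.*

(ii) *$X$ is a Hilbert space, estimate* (5.2) *holds for all $w\in X$, and $r\kappa<2/\sqrt3$.*

**Proof.** Put $f:=\varphi_0+\delta(\cdot;\Omega)$. Under MFCQ we have $\partial f=\Psi$ near $\bar x$, and $\Lambda$ is a polytope. The function $f$ is continuous relative to its domain, and hence subdifferentially continuous.

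In case (i), $f$ is fully amenable. By [19, Theorem 13.14 and Proposition 13.32], it is prox-regular and twice epi-differentiable with
$$d^2f(\bar x|0)(w)=\max_{\lambda\in\Lambda}\langle\nabla^2_{xx}\mathcal L(\bar x,\lambda)w,w\rangle+\delta(w;K).$$
The maximum can be restricted to the vertices of $\Lambda$, so Theorem 4.2 applies.

In case (ii), fix $r'>r$ with $r'\kappa<2/\sqrt3$. By MFCQ, the multipliers $\lambda$ associated with $(u,v)\in\operatorname{gph}\Psi$ stay bounded as $(u,v)\to(\bar x,0)$, and their cluster points belong to $\Lambda$. Hence $\nabla^2_{xx}\mathcal L(\cdot,\lambda)\succeq-r'I$ on a fixed ball around $\bar x$ for all such pairs close to $(\bar x,0)$. For feasible $x$ in this ball we get
$$\varphi_0(x)\ge\mathcal L(x,\lambda)\ge\mathcal L(u,\lambda)+\langle v,x-u\rangle-\frac{r'}2\|x-u\|^2.$$
Since $\mathcal L(u,\lambda)=\varphi_0(u)$, this is (2.3) with constant $r'$. Theorem 3.4 completes the proof. △

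**Example 5.2 (the constant $3$ is sharp for NLP).** Consider the program in $\mathbb R^3$
$$\text{minimize }x_3-\tfrac34(x_1^2+x_2^2)\ \text{ subject to }\ x_1^2-x_3\le0,\quad x_2^2-x_3\le0.$$
MFCQ holds at $\bar x=0$, and $\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$. The Lagrangian Hessians are $\operatorname{diag}(2\lambda_1-\frac32,2\lambda_2-\frac32,0)$. Thus (5.2) holds on $\mathbb R^3$ with $r=3/2$.

Write $\tilde x:=(x_1,x_2)$, and let $f_t$ be the function of Example 4.3 with $m=4$. For small $v$, the relation $v\in\Psi(x)$ forces $\lambda_1+\lambda_2=1-v_3>0$. It is therefore equivalent to
$$x_3=\max\{x_1^2,x_2^2\}\quad\text{and}\quad\frac{\tilde v}{2(1-v_3)}\in\partial f_{t(v)}(\tilde x),\quad\text{where }t(v):=\frac3{4(1-v_3)}.$$
Every small $v$ with $\tilde v\ne0$ thus yields three stationary points, all tending to $0$ with $v$. Hence $\Psi$ is not strongly metrically regular around $(0,0)$.

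To verify metric regularity, take $(x,v)\in\operatorname{gph}\Psi$ and $w$, all close to $0$. Then
$$\frac{\tilde v}{2(1-v_3)}+\big(t(v)-t(w)\big)\tilde x\in\partial f_{t(w)}(\tilde x).$$
This vector lies within $(\frac12+o(1))\|w-v\|$ of $\tilde w/(2(1-w_3))$. Since $\kappa_{t(w)}\to\kappa_{3/4}=4$, Example 4.3 gives $y\in\Psi^{-1}(w)$ with
$$\|\tilde y-\tilde x\|\le(2+o(1))\|w-v\|.$$
Moreover, $|y_3-x_3|\le o(1)\|\tilde y-\tilde x\|$. Hence $\Psi$ is metrically regular around $(0,0)$ with every modulus $\kappa>2$. Since $r=3/2$, the number $3$ in Theorem 5.1(i) cannot be replaced by any larger one.

## 6 Appendix: A Technical Lemma

The following fact belongs to the theory of variational convexity; see Rockafellar [18] for finite dimensions. We include a proof in Hilbert spaces because the constant $r$ must be preserved.

**Lemma 6.1 (convex model of a prox-regular function).** *Let an l.s.c. function $f$ satisfy* (2.3) *at $\bar x=0$ for $\bar v=0\in\partial f(0)$. Then there is a proper l.s.c. convex function $h$ on $X$ such that the graphs of $\partial f$ and $\partial h-rI$ coincide near $(0,0)$.*

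**Proof.** Suppose that $f(0)=0$. Put $g:=f+\frac r2\|\cdot\|^2+\delta(\cdot;\varepsilon\mathbb B)$, which is nonnegative by (2.3), and let $h:=g^{**}$. For $u,v\in\varepsilon\mathbb B$ with $v\in\partial f(u)$, inequality (2.3) reads
$$g(x)\ge g(u)+\langle v+ru,x-u\rangle\quad\text{for all }x\in X.$$
Hence $h(u)=g(u)$ and $v+ru\in\partial h(u)$. This proves one inclusion.

Conversely, take $(x,y)\in\operatorname{gph}\partial h$ close to the origin, and put $z:=x+y$. Apply Ekeland's variational principle to $G:=g+\frac12\|\cdot-z\|^2$. It gives points $u_k$ with $G(u_k)\le G(0)$ that minimize $G+k^{-1}\|\cdot-u_k\|$. Then $\|u_k-z\|\le\|z\|$, so $u_k$ lies in the interior of $\varepsilon\mathbb B$. The subdifferential sum rule provides $v_k\in\partial f(u_k)$ with
$$\|v_k+ru_k+u_k-z\|\le k^{-1}.$$

For small $z$ and large $k$ we have $v_k\in\varepsilon\mathbb B$. Thus $y_k:=v_k+ru_k\in\partial h(u_k)$ by the first part of the proof. Monotonicity of $\partial h$ gives
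$$\|u_k-x\|^2+\|y_k-y\|^2\le\|u_k+y_k-z\|^2\to0.$$
Now pass to the limit in (2.3) at $(u_k,v_k)$, using the lower semicontinuity of $f$. This shows that $y-rx$ is a Fréchet subgradient of $f$ at $x$, and hence $y-rx\in\partial f(x)$. △
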